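\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\TT}{\mathsf T}
\newcommand{\bk}{\boldsymbol\kappa}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dto}{\stackrel{d}{\to}}
\allowdisplaybreaks

\title{\textbf{Efficient estimation for linear parabolic SPDEs in two space dimensions
with unknown damping from scattered, asynchronous and noisy observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

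\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation (SPDE) on the unit square,
whose noise has an unknown damping parameter $\alpha\in(0,2)$, is observed at $n$
space-time points. The points need only satisfy a weak spacing condition; no two of them
have to share a site or a time. We prove that the maximum likelihood estimator of all
parameters is asymptotically normal and efficient. The exact rate is $\sqrt n$ for
$\alpha$, the diffusivity and the advection coefficients, and $\sqrt n/\log n$ for the
volatility. On the balanced grids of Tonaki, Kaino and Uchida, this replaces their bounds
in probability by efficient limit laws, removes their logarithmic loss for three
coefficients, and shows that it is unavoidable for the fourth. With measurement errors of
variance $\tau^2$, the same holds with $n$ replaced by $n\wedge(n/\tau^2)^{2/(2+\alpha)}$.
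Asynchronous sampling can even help: in the $Q_1$-model, uniform random points give the
reaction coefficient at the rate $n^{(2+\alpha)/8}$, against at most $n^{1/4}$ on a
balanced grid.
\begin{center}\textbf{Keywords and phrases}\end{center}
Asymptotic efficiency, damping parameter, irregular space-time sampling,
local asymptotic normality, measurement error, parabolic SPDE.
\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$ and let $X$ solve the SPDE
\begin{equation}\label{spde}
\dd X_t(x)=\bigl\{\theta_2\Delta+\theta_1\pd_y+\eta_1\pd_z+\theta_0\bigr\}X_t(x)\,\dd t
+\sigma\,\dd W_t^Q(x),\qquad t\in[0,1],\ x=(y,z)\in D,
\end{equation}
with zero boundary values. The spatial regularity of the $Q$-Wiener process $W^Q$ is set
by a damping parameter $\alpha\in(0,2)$. The aim is to recover $\alpha$ and
$(\theta_0,\theta_1,\eta_1,\theta_2,\sigma^2)$ from $n$ values of one trajectory.

Inference from point values of such equations has been built on increments along a grid;
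see Bibinger and Trabs \cite{BT}, Chong \cite{Ch} and Hildebrandt and Trabs \cite{HT}.
For \eqref{spde} with known $\alpha$, see Tonaki, Kaino and Uchida \cite{TKU1,TKU2}.
Bossert \cite{Bo} estimated $\alpha\in(0,1)$ from temporal increments at relatively few
sites. The closest work, and our starting point, is Tonaki, Kaino and Uchida \cite{TKU3}.
They observe $X$ without error on a square grid of about $m$ sites at $N$ equidistant
times, with $m\asymp N$. For a smooth initial value, and with $\theta_2$ above a threshold
depending on the mesh, they construct estimators such that
\begin{equation}\label{old}
\sqrt{mN}(\widehat\alpha-\alpha^*)=O_\PP(1),\qquad
\frac{\sqrt{mN}}{\log N}\bigl(\widehat\theta_1-\theta_1^*,\widehat\eta_1-\eta_1^*,
\widehat\theta_2-\theta_2^*,\widehat\sigma^2-(\sigma^*)^2\bigr)=O_\PP(1).
\end{equation}
They give no limit law at these rates and no lower bound. Their later paper on small
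noise \cite{TKU4} has bounds of the same type, with the same logarithm. Altmeyer et
al.\,\cite{ATW} treat local averages of the solution, and Pasemann and Rei\ss\ \cite{PR}
estimate the diffusivity under observation noise.

We strengthen the conclusion of \eqref{old} and dispense with the grid. The observation
points may be scattered in space and time, may leave large holes, and may be read with
error. We show that maximum likelihood is asymptotically normal and efficient for every
parameter, and we determine the rates. An unknown $\alpha$ costs a logarithm for
$\sigma^2$, but not for $\theta_1,\eta_1,\theta_2$. Neither the threshold on $\theta_2$
nor the smoothness of the initial value is needed.

There are related results for stationary Gaussian fields. Loh et al.\,\cite{LSW} estimate
Mat\'ern smoothness from irregular data, and Simas and Wallin \cite{SW} prove local
asymptotic normality on grids. Castruccio \cite{Ca} gives a general efficiency theory that
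includes irregular designs and measurement errors. That theory requires stationarity and a
spectral density with the same decay in all directions, so it does not cover
\eqref{spde}. Here the role of the spectral density is played by
$|\xi|^{-2\alpha}(\omega^2+|\xi|^4)^{-1}$, which is singular along the whole axis $\xi=0$.
The low spatial modes are rough in time. For $\alpha>1$ they dominate local differences of
asynchronous data, so such differences are not weakly dependent.

Our main tool, Proposition \ref{key}, avoids this obstacle by using only covariances
between differences taken at \emph{separated times}. There the covariance kernel is smooth
and free of measurement error. The rough low modes are then removed by a rank argument.
Several other ingredients are borrowed. Differences that annihilate polynomials at
irregular points are used in \cite{LSW}, and Cameron--Martin norms bound the information
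in \cite{ATW}. The function $K$ in Section \ref{sec5} is a ridge leverage function as in
Avron et al.\,\cite{Av}. The non-diagonal rate matrix follows Brouste and Fukasawa
\cite{BF}, and the treatment of the likelihood ratio follows Ibragimov and Has'minskii
\cite{IH}.

Section \ref{sec2} fixes the model, the sampling conditions and the estimator. The result
for $\alpha$ is in Section \ref{sec3} and those for the coefficients are in Section
\ref{sec4}. All proofs are collected in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
Put $\bk=(\kappa,\eta)=(\theta_1,\eta_1)/\theta_2$ and
$\Gamma=|\bk|^2/4-\theta_0/\theta_2$. For $k\in\mathbb N^2$ let
\[
\phi_k(x)=2\sin(\pi k_1y)\sin(\pi k_2z),\quad \ell_k=\pi^2|k|^2,\quad
e_k(x)=\ee^{-\bk\cdot x/2}\phi_k(x),\quad \lambda_k=\theta_2(\ell_k+\Gamma).
\]
The operator in \eqref{spde} has the eigenpairs $(-\lambda_k,e_k)$. With independent
Brownian motions $w_k$, the two noises of \cite{TKU3} can be written as
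\[
\sigma W_t^Q=\sum_k q_k^{1/2}e_kw_k(t),\qquad q_k=\ee^\beta(\ell_k+\mu)^{-\alpha}.
\]
\begin{enumerate}
\item[(a)] \textit{$Q_1$-model:} $q_k=\sigma^2\lambda_k^{-\alpha}$. Here $\mu=\Gamma$,
$\ee^\beta=\sigma^2\theta_2^{-\alpha}$, and the parameter is
$\psi=(\alpha,\beta,\theta_2,\bk,\mu)$.
\item[(b)] \textit{$Q_2$-model:} $q_k=\sigma^2(\ell_k+\mu_0)^{-\alpha}$. Here
$\mu=\mu_0$, $\ee^\beta=\sigma^2$, and $\psi=(\alpha,\beta,\theta_2,\bk,\mu,\Gamma)$.
\end{enumerate}

Fix $b\in(0,1/2)$. The points $p_i=(t_i,x_i)\in(0,1]\times[b,1-b]^2$, $i=1,\ldots,n$, are
known and may depend on $n$. The data are
\[
Z_i=X_{t_i}(x_i)+\tau\varepsilon_i,
\]
where $X$ is the mild solution and the $\varepsilon_i$ are independent $N(0,1)$ variables,
independent of $X$. We allow two cases. Either $\tau=\tau_n\in[0,1]$ is known, which
includes exact data, or $\tau>0$ is fixed and unknown, and then $\tau^2$ is one more
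coordinate of $\psi$. The parameter space $\Psi$ is a compact rectangle on which
$0<\alpha<2$, $\theta_2>0$, $\mu,\Gamma>-2\pi^2$ and, in the second case, $\tau^2>0$. The
true value $\psi^*$ is an interior point, and $\tau_*$ is the true error level. Define the
effective sample size and the resolution by
\[
n_*=n\wedge(n/\tau_*^2)^{2/(2+\alpha^*)},\qquad h=n_*^{-1/4}.
\]
Let $\dist(p,p')=|t-t'|^{1/2}\vee|x-x'|_\infty$ and
$r_i=\sqrt{t_i}\wedge\min_{j\ne i}\dist(p_i,p_j)$. Our conditions are the following.
\begin{description}
\item[{[A1]}] Either $X_0=0$, or $X_0$ is an unknown deterministic element of $L^2(D)$ and
all $t_i\ge b$.
\item[{[A2]}] One of the following holds.
\begin{enumerate}
\item[(a)] $\sup_n n^{-1}\sum_{i=1}^n(n^{1/4}r_i)^{-\gamma}<\infty$ for some $\gamma>0$.
\item[(b)] $\tau_*\ge n^{-\alpha^*/4}$, and there is a constant $C$ such that every
$\dist$-ball of radius $h$ contains at most $Cnh^4$ of the points.
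\end{enumerate}
\end{description}

\begin{rmk}\
\begin{itemize}
\item[(i)] The grid of \cite{TKU3} has $r_i\asymp n^{-1/4}$ and satisfies [A2](a). The
condition survives the deletion of arbitrary points, as long as a fixed fraction remains.
In particular, [A1] can be arranged by discarding the times before $b$.
\item[(ii)] For independent points with a common bounded density, the average in [A2](a)
with $\gamma=1$ has bounded expectation. The limit laws below hold along every sequence of
designs with a bounded average. Hence they also hold for such random designs, drawn
independently of $X$ and the errors.
\item[(iii)] For fixed $\tau>0$, a grid with $m$ sites and $N$ times satisfies [A2](b)
whenever $m^{1/(1+\alpha^*)}\le N\le m^{1+\alpha^*}$. Exact data on grids with $m/N\to0$
or $\infty$ are covered only after thinning.
\end{itemize}
\end{rmk}

The covariance matrix $\Sigma_\psi$ of $Z=(Z_i)$ has the entries
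\begin{equation}\label{cov}
\sum_k\frac{q_k}{2\lambda_k}
\bigl(\ee^{-\lambda_k|t_i-t_j|}-\ee^{-\lambda_k(t_i+t_j)}\bigr)e_k(x_i)e_k(x_j)
+\tau^2\mathbf 1_{\{i=j\}}.
\end{equation}
Whatever $X_0$ is, we use the likelihood for $X_0=0$. Thus $\widehat\psi$ is any
measurable minimizer over $\Psi$ of $\log\det\Sigma_\psi+Z^\TT\Sigma_\psi^{-1}Z$. The
Fisher information, and the standard error of a smooth real function $g$ of $\psi$, are
\[
I_n(\psi)=\Bigl(\tfrac12\tr(\Sigma_\psi^{-1}\pd_i\Sigma_\psi\,
\Sigma_\psi^{-1}\pd_j\Sigma_\psi)\Bigr)_{i,j},\qquad
v_n(g;\psi)=\{\nabla g(\psi)^\TT I_n(\psi)^{-1}\nabla g(\psi)\}^{1/2}.
\]
Write $v_n=v_n(g;\psi^*)$, $B_n(R)=\{\psi:|I_n(\psi^*)^{1/2}(\psi-\psi^*)|\le R\}$ and
$\widehat g=g(\widehat\psi)$. We say that $\widehat g$ is \emph{efficient at the rate}
$\mathsf r_n$ if the following three statements hold.
\begin{enumerate}
\item[(E1)] $v_n\asymp1/\mathsf r_n$.
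\item[(E2)] $(\widehat g-g(\psi^*))/v_n\dto N(0,1)$, and $v_n(g;\widehat\psi)/v_n\to1$ in
probability.
\item[(E3)] In the model with $X_0=0$, for all estimators $T_n$ and all $c>0$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\psi\in B_n(R)}
\PP_\psi\bigl(|T_n-g(\psi)|>cv_n\bigr)\ge\PP\bigl(|N(0,1)|>c\bigr),
\]
with equality for $T_n=\widehat g$.
\end{enumerate}
Thus (E2) gives confidence intervals, and (E3) says that neither the rate nor the constant
can be improved.

\section{Estimation of the damping parameter $\alpha$}\label{sec3}
The following theorem holds in both models.

\begin{thm}\label{thA}
Under \textup{[A1]} and \textup{[A2]}, $\widehat\alpha$ is efficient at the rate
$\sqrt{n_*}$.
\end{thm}

\begin{rmk}\
\begin{itemize}
\item[(i)] In the setting of Theorem 3.1 of \cite{TKU3} we have $n_*\asymp mN$. The rate
found there is therefore optimal for those data, and it does not depend on the grid
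structure.
\item[(ii)] The rate $\sqrt n$ persists exactly when $\tau_*=O(n^{-\alpha^*/4})$. For a
fixed error level the optimal rate is $n^{1/(2+\alpha^*)}$. This is the counterpart of the
rate of Gloter and Hoffmann \cite{GH} for the Hurst index.
\item[(iii)] The estimator has no tuning parameter and does not use $n_*$.
\end{itemize}
\end{rmk}

\section{Estimation of the coefficient parameters}\label{sec4}
\subsection{Joint limit law and exact rates}
Let $J_n$ be the diagonal entry of $I_n(\psi^*)$ that belongs to $\mu$. For $H>0$ put
\[
\beta_H=\beta+2(\alpha-\alpha^*)\log H,\qquad
\delta_H=(\alpha-\alpha^*,\ \beta_H-\beta^*,\ \theta_2-\theta_2^*,\ \bk-\bk^*)
\in\mathbb R^5.
\]
Define the matrix $R_n$ by
\[
R_n(\psi-\psi^*)=\bigl(\sqrt{n_*}\,\delta_h,\ \sqrt{J_n}(\mu-\mu^*),\
\sqrt{\log n}\,(\Gamma-\Gamma^*),\ \sqrt n(\tau^2-\tau_*^2)\bigr).
\]
The entry with $\Gamma$ is present only in the $Q_2$-model, and the last entry only if
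$\tau$ is unknown. Let $\mathcal I_n=(R_n^{-1})^\TT I_n(\psi^*)R_n^{-1}$, and let
$\mathcal Z_n(u)$ be the likelihood ratio of $\psi^*+R_n^{-1}u$ to $\psi^*$ for $X_0=0$.

\begin{thm}\label{thB}
Assume \textup{[A1]} and \textup{[A2]}. Then $c\log n\le J_n\le Cn_*$ for large $n$, and
the eigenvalues of $\mathcal I_n$ stay in a compact subset of $(0,\infty)$. Uniformly for
bounded $u$,
\begin{equation}\label{lan}
\log\mathcal Z_n(u)=u^\TT\mathcal S_n-\tfrac12u^\TT\mathcal I_nu+o_\PP(1),
\qquad \mathcal I_n^{-1/2}\mathcal S_n\dto N(0,I).
\end{equation}
Moreover, $\mathcal I_n^{1/2}R_n(\widehat\psi-\psi^*)\dto N(0,I)$.
\end{thm}

\begin{thm}\label{thC}
Assume \textup{[A1]} and \textup{[A2]}.
\begin{itemize}
\item[(i)] $\widehat\theta_2,\widehat\theta_1,\widehat\eta_1,\widehat\kappa$ and
$\widehat\eta$ are efficient at the rate $\sqrt{n_*}$.
\item[(ii)] $\widehat\sigma^2$ is efficient at the rate $\sqrt{n_*}/\log n_*$, and
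\[
\frac{\sqrt{n_*}}{\log n_*}\bigl(\widehat\sigma^2-(\sigma^*)^2\bigr)
=\frac{(\sigma^*)^2}2\sqrt{n_*}(\widehat\alpha-\alpha^*)+o_\PP(1).
\]
\item[(iii)] In the $Q_1$-model, $\widehat\theta_0$ is efficient at the rate $\sqrt{J_n}$.
In the $Q_2$-model, $\widehat\mu_0$ is efficient at the rate $\sqrt{J_n}$ and
$\widehat\theta_0$ at the rate $\sqrt{\log n}$.
\item[(iv)] If $\tau$ is unknown, $\widehat\tau^2$ is efficient at the rate $\sqrt n$.
\end{itemize}
\end{thm}

\begin{rmk}\label{rmC}\
\begin{itemize}
\item[(i)] Part (i) removes the factor $\log N$ from Theorems 4.1 and 4.3 of \cite{TKU3}
for all coordinates except $\sigma^2$. By part (ii), no estimator based on the same data
removes it for $\sigma^2$.
\item[(ii)] In the $Q_2$-model, $\theta_0$ is not estimated in \cite{TKU3}. The
logarithmic rate agrees with the one for spectral observations in Huebner and Rozovskii
\cite{HR}.
\item[(iii)] The upper end of the range of $\alpha$ is intrinsic to asynchronous sampling.
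If $\alpha^*>2$ and $\tau=0$, there are designs satisfying [A2](a) for which the Fisher
information for $\theta_2$ is $O(n^{4/(2+\alpha^*)})=o(n)$. See Subsection \ref{pfD}.
\end{itemize}
\end{rmk}

\subsection{The reaction coefficient and asynchronous sampling}
Among the rates above, only $\sqrt{J_n}$ depends on the arrangement of the points.

\begin{thm}\label{thD}\
\begin{itemize}
\item[(i)] Under \textup{[A2]}, if the $t_i$ take at most $N$ distinct values, then
$J_n=O(N)$.
\item[(ii)] If the $p_i$ are independent and uniform on $[b,1]\times[b,1-b]^2$, then
$J_n/n_*^{(2+\alpha^*)/4}$ and its reciprocal are bounded in probability.
\end{itemize}
\end{thm}

\begin{rmk}
Consider exact data. On a balanced grid, the rate for $\theta_0$ in the $Q_1$-model and
for $\mu_0$ in the $Q_2$-model is at most $\sqrt N\asymp n^{1/4}$. The same number of
random points gives the rate $n^{(2+\alpha^*)/8}$ and leaves all other rates unchanged.
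\end{rmk}

\section{Proofs}\label{sec5}
These conventions hold throughout.
\begin{enumerate}
\item We write $a=\alpha^*$ and $\Sigma_*=\Sigma_{\psi^*}$, and $n$ is large. Constants
may depend on $\Psi$, $\psi^*$, $b$ and the constants in [A2]. Note that
\begin{equation}\label{hh}
nh^{4+2a}=n^{-a/2}\vee\tau_*^2,\qquad \sqrt n\lesssim n_*\le n .
\end{equation}
Sums over $k$ are bounded by means of $\#\{k:\ell_k\le s\}\le s$.
\item Symmetric matrices are compared as quadratic forms. The singular values of a matrix
are $s_1\ge s_2\ge\cdots$, and a non-integer index is rounded up. The trace,
Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and
$\|\cdot\|_{\rm op}$.
\item We put $E^\circ=\Sigma_*^{-1/2}E\Sigma_*^{-1/2}$ and $\|E\|_*=\|E^\circ\|_2$. If
$-P\le E\le P$, then $\|E\|_*\le\|P\|_*$, because $\tr((P-E)^\circ(P+E)^\circ)\ge0$.
\end{enumerate}

\subsection{Upper bounds for the information}
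For $\zeta=(\omega,k)\in(0,\infty)\times\mathbb N^2$ let
\[
\varphi_\zeta(t,x)=\sin(\omega t)\phi_k(x),\quad \ell=\ell_k,\quad\rho=\omega+\ell,\quad
F_\alpha=\ell^{-\alpha}\rho^{-2},\quad f=F_a .
\]
Let $\nu$ be $\frac2\pi\dd\omega$ times counting measure. Then
$g\mapsto\check g(\zeta)=\int g\varphi_\zeta$ is an isometry of $L^2((0,\infty)\times D)$
onto $L^2(\nu)$. For $v\in\mathbb R^n$ put $\hat v(\zeta)=\sum_iv_i\varphi_\zeta(p_i)$,
and define the symmetric matrix $S[F]$ by $v^\TT S[F]v=\int F\hat v^2\dd\nu$. The identity
\[
\frac{\ee^{-\lambda|t-t'|}-\ee^{-\lambda(t+t')}}{2\lambda}
=\frac2\pi\int_0^\infty\frac{\sin(\omega t)\sin(\omega t')}{\omega^2+\lambda^2}\dd\omega
\]
turns \eqref{cov} into
\begin{equation}\label{spec}
\Sigma_\psi=D_{\bk}S[f_\psi]D_{\bk}+\tau^2I,\qquad
f_\psi=\frac{q_k}{\omega^2+\lambda_k^2}\asymp F_\alpha,\qquad
D_{\bk}=\diag(\ee^{-\bk\cdot x_i/2}).
\end{equation}

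\begin{lem}\label{mult}
Suppose that $0<F(\omega,k)\lesssim(1+|k-k'|)^{10}F(\omega,k')$ for all $\omega,k,k'$.
Let $M=\diag(m(x_i))$, where $m$ ranges over a bounded subset of $C^\infty(\overline D)$.
Then $MS[F]M\lesssim S[F]$.
\end{lem}
\begin{proof}
Multiply $m$ by a smooth cutoff that is supported in $D$ and equals $1$ on $[b,1-b]^2$.
It then has an expansion $\sum_jm_j\cos(\pi j_1y)\cos(\pi j_2z)$ with rapidly decreasing
$m_j$. The $j$-th cosine product times $\phi_k$ is an average of four terms
$\pm\phi_{k'}$, where $k'=(|k_1\pm j_1|,|k_2\pm j_2|)$. Here $|k'-k|\le|j|$, and each $k'$
comes from boundedly many $k$. By Minkowski's inequality,
\[
\|\widehat{Mv}\|_{L^2(F\nu)}\lesssim\sum_j|m_j|(1+|j|)^5\|\hat v\|_{L^2(F\nu)}.\qedhere
\]
\end{proof}

Applying the lemma to $D_{\bk}$ and its inverse gives
$\Sigma_\psi\asymp S[F_\alpha]+\tau^2I$. Let $\|g\|_{\mathcal H}^2=\int\check g^2f^{-1}\dd\nu$.
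For $g=\sum_kg_k(t)\phi_k(x)$ with $g_k(0)=0$, the Cauchy--Schwarz inequality and
Plancherel's identity give
\begin{equation}\label{dual}
\Bigl(\sum_iv_ig(p_i)\Bigr)^2\le\|g\|_{\mathcal H}^2\,v^\TT S[f]v,\qquad
\|g\|_{\mathcal H}^2\asymp\sum_k\ell_k^a\int_0^\infty(\dot g_k^2+\ell_k^2g_k^2)\dd t .
\end{equation}
Define
\[
\mathbf y_\zeta=f(\zeta)^{1/2}\Sigma_*^{-1/2}(\varphi_\zeta(p_i))_{i\le n},\qquad
K(\zeta)=|\mathbf y_\zeta|^2=\sup_v\frac{f(\zeta)\hat v(\zeta)^2}{v^\TT\Sigma_*v},\qquad
\Lambda=h^2\ell+\frac1{h^2\ell}.
\]
Then $S[fG]^\circ=\int G\,\mathbf y_\zeta\mathbf y_\zeta^\TT\dd\nu$ and
$S[f]^\circ\lesssim I$. Hence
$(v^\TT S[fG]^\circ v)^2\lesssim\int G^2(v^\TT\mathbf y_\zeta)^2\dd\nu$ for unit vectors
$v$. Summing over an eigenbasis yields
\begin{equation}\label{HS}
\|S[fG]\|_*^2\lesssim\int G^2K\dd\nu .
\end{equation}

\begin{lem}\label{lev}\
\begin{itemize}
\item[(i)] $S[F_\alpha]\gtrsim\diag(r_i^{2\alpha})$, uniformly in $\alpha\in(0,2)$.
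\item[(ii)] $K\lesssim1$.
\item[(iii)] There is $\epsilon_1\in(0,1\wedge a)$ such that
$\int\Lambda^{2\epsilon_1}K\dd\nu\lesssim n_*$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Take a smooth $\chi$ supported in $(-b/4,b/4)^3$ with $\chi(0)=1$, and let
\[
g=\sum_{i:\,r_i>0}c_i\,\chi\bigl((t-t_i)/r_i^2,(x-x_i)/r_i\bigr).
\]
The summands have disjoint supports inside $(0,\infty)\times D$. Therefore
\[
\int\check g^2\dd\nu\lesssim\sum c_i^2r_i^4,\qquad
\int\rho^4\check g^2\dd\nu\lesssim\|\pd_t^2g\|_{L^2}^2+\|\Delta^2g\|_{L^2}^2
\lesssim\sum c_i^2r_i^{-4}.
\]
A linear map that is bounded for two pairs of weighted $L^2$-norms is bounded for the
geometric means of the weights \cite{StW}. Thus
$\int\rho^{2+\alpha}\check g^2\dd\nu\lesssim\sum c_i^2r_i^{-2\alpha}$. Now
$1/F_\alpha\le\rho^{2+\alpha}$, so the choice $c_i=r_i^{2\alpha}v_i$ gives
\[
\sum r_i^{2\alpha}v_i^2=\int\hat v\check g\,\dd\nu
\lesssim(v^\TT S[F_\alpha]v)^{1/2}\Bigl(\sum r_i^{2\alpha}v_i^2\Bigr)^{1/2}.
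\]

(ii) Use \eqref{dual} with $g=\chi_0(t)\varphi_\zeta$, where $\chi_0$ is smooth, compactly
supported and equal to $1$ on $[0,1]$. Then
$\|g\|_{\mathcal H}^2\lesssim\ell^a\rho^2=1/f(\zeta)$.

(iii) Let $\epsilon\in(0,1]$. If $\tau_*\ge n^{-a/4}$, let $\mathcal A$ be the set of all
indices and put $\gamma=1$. Otherwise [A2](a) holds and $n_*=n$, and we let
$\mathcal A=\{i:r_i\ge\epsilon n^{-1/4}\}$. In both cases
$\#\mathcal A^c\lesssim\epsilon^\gamma n_*$. By (i) and \eqref{hh},
$v^\TT\Sigma_*v\gtrsim\epsilon^4nh^{4+2a}|v|^2$ for $v$ supported in $\mathcal A$. Let
$\Pi$ be the orthogonal projection onto $\Sigma_*^{1/2}\mathbb R^{\mathcal A}$. From
$\hat v^2\le4n|v|^2$ and (ii) we get
\[
|\Pi\mathbf y_\zeta|^2\lesssim\epsilon^{-4}(1\wedge h^{-4-2a}f),\qquad
\int|(I-\Pi)\mathbf y_\zeta|^2\dd\nu=\tr\bigl((I-\Pi)S[f]^\circ\bigr)
\lesssim\epsilon^\gamma n_* .
\]
Furthermore,
\begin{equation}\label{mode}
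\int_0^\infty(1\wedge h^{-4-2a}f)\dd\omega
\lesssim h^{-2}\bigl\{(h^2\ell)^{-a/2}\wedge(h^2\ell)^{-1-a}\bigr\}.
\end{equation}
Sum over $k$. With $c=a\wedge(1-a/2)>0$, we obtain
$\int_{\{\Lambda\ge s\}}K\dd\nu\lesssim n_*(\epsilon^\gamma+\epsilon^{-4}s^{-c})$ for
$s\ge1$. The choice $\epsilon=s^{-c/(4+\gamma)}$ gives a polynomial tail, which proves
(iii).
\end{proof}

We record three consequences. By (i) and [A2], and by \eqref{cov}, uniformly on $\Psi$,
\begin{equation}\label{poly}
\Sigma_\psi\ge n^{-C}I,\qquad \|\pd_i\Sigma_\psi\|_{\rm op}\lesssim n .
\end{equation}
In both models $-\pd_\mu\log f_\psi\asymp1/\ell$. Lemma \ref{mult} therefore gives
\begin{equation}\label{mu}
-\pd_\mu\Sigma_\psi\asymp S[f/\ell]\qquad\text{whenever }\alpha=a .
\end{equation}
Finally, \eqref{HS}, \eqref{mu} and Lemma \ref{lev} give
\begin{equation}\label{env}
\|S[f\Lambda^{\epsilon_1}]\|_*^2\lesssim n_*,\qquad
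\|S[f/\ell]\|_*^2\asymp J_n\lesssim n_*,\qquad \|S[f/\rho]\|_*^2\lesssim\log n .
\end{equation}
For the last bound, use $K\lesssim1$ and $\nu(\rho\le s)\lesssim s^2$ on
$\{\rho\le\sqrt n\}$, and $\int K\dd\nu\lesssim n$ on the complement.

\begin{lem}\label{rank}
Let $\alpha\in(0,2)$, and let $V$ be a matrix with $n$ rows and $m$ columns, each column
having $\ell^1$-norm at most $1$. Then
$s_j(V^\TT S[F_\alpha]V)\le C_\alpha mj^{-1-\alpha/2}$ for all $j\ge1$.
\end{lem}
\begin{proof}
The matrix $S[F_\alpha]$ is comparable to the covariance matrix at the points $p_i$ of
$Y=\sum_k\ell_k^{-\alpha/2}U_k(t)\phi_k(x)$, where $\dd U_k=-\ell_kU_k\dd t+\dd w_k$ and
$U_k(0)=0$. We have $\EE U_k(t)^2\le1/\ell_k$ and
$\EE(U_k(t)-U_k(t'))^2\lesssim|t-t'|$. Given $L\ge1$, define $Y'$ by dropping the modes
with $\ell_k>L$ and freezing each remaining $U_k$ on
$N_k=\lceil L(L/\ell_k)^{\alpha/2}\rceil$ equal time intervals. Since $\alpha<2$, the
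covariance of $Y'$ has rank at most $\sum N_k\lesssim L^2$. Also,
\[
\sup_p\EE(Y-Y')(p)^2\lesssim\sum_{\ell_k\le L}\frac{\ell_k^{-\alpha}}{N_k}
+\sum_{\ell_k>L}\ell_k^{-1-\alpha}\lesssim L^{-\alpha}.
\]
So $V^\TT S[F_\alpha]V$ is bounded by the sum of two nonnegative matrices, one of rank
$O(L^2)$ and one of trace $O(mL^{-\alpha})$. Take $L$ to be a small multiple of $\sqrt j$.
For bounded $j$, use that the trace of $V^\TT S[F_\alpha]V$ is $O(m)$.
\end{proof}

\subsection{Separation of the parameters at every scale}
Let $\delta'=(\mu-\mu^*,\Gamma-\Gamma^*)$ and $d_H=1\wedge(|\delta_H|+H^2|\delta'|)$.

\begin{prop}\label{key}
There are $c,H_0>0$ such that, for all $\psi\in\Psi$ and all $H\in[h,H_0]$,
\[
s_{cH^{-4}}\bigl((\Sigma_\psi-\Sigma_*)^\circ\bigr)\ge c\,d_H .
\]
\end{prop}

\begin{proof}
We let $\mu$ and $\Gamma$ vary separately, which covers both models. Since
$d_H\asymp d_{H'}$ when $H\asymp H'$, it suffices to find, for each $H'\in[h,H_0]$, one
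$H\in[H',CH']$ for which the claim holds. We shall choose a small $\epsilon$, then an
integer $L=L(\epsilon)\ge2$, and finally $H_0$. In particular $H$ is as small as we wish,
and $o(1)$ refers to $H\to0$.

\medskip\noindent\textbf{Step 1: many cells are well filled.}
By [A2] there is a set $\mathcal P$ of at least $n/2$ points such that each box with sides
$H^2,H,H$, where $H\ge h$, contains at most $C_0nH^4$ of them. Under [A2](a), take the
points with $r_i\ge cn^{-1/4}$. Remove from $\mathcal P$ the points with $t_i\le c_0$. For
small $c_0$, at least $n/4$ points remain.

For $H=L^{-j}$, tile $(0,1]^3$ by $H^{-4}$ cells with sides $H^2,H,H$. Each cell has $L^4$
children at level $j+1$. Call a cell \emph{full} if each child contains at least
$n(H/L)^4/16$ points of $\mathcal P$, and hence at least one. Let $m_j$ be the function
equal to $\#(\mathcal P\cap B)/(nH^4)$ on each cell $B$ of level $j$. As long as
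$L^{-j}\ge H'$, these functions form a martingale for Lebesgue measure, with
$0\le m_j\le C_0$ and $\int m_j\ge1/4$.

The increments are orthogonal. So among the last $j_0=\lceil2^{12}L^4C_0^3\rceil$ of them,
one satisfies $\int(m_{j+1}-m_j)^2\le C_0^2/j_0$. Fix this $j$. Then
$H=L^{-j}\in[H',L^{j_0+1}H']$. The set $\{m_j\ge1/8\}$ has volume at least $1/(8C_0)$. A
cell $B$ in this set that is not full contributes at least $|B|/(256L^4)$ to the integral.
Consequently there are at least $H^{-4}/(16C_0)$ full cells. From now on, $B$ and $B'$
denote full cells. They lie in $[c_0/2,1]\times[b/2,1-b/2]^2$.

\medskip\noindent\textbf{Step 2: differences at separated times.}
Let $t_B$ be the initial time and $x_B$ the spatial centre of $B$. We use the chart
$(t,x)=\iota_B(s,\xi)=(t_B+H^2s,x_B+H\xi)$. Fix nodes in the ball of radius $1/2$ in
$\mathbb R^3$ that are unisolvent for polynomials of degree at most $6$. They remain
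unisolvent, with bounded Lagrange polynomials, if each is moved by at most some
$c_1\in(0,1/2)$. Let $\epsilon<1/16$ and $L\ge2/(c_1\epsilon)$.

Take $o=(s_0,0)$ with $s_0\in[1/8,7/8]$, and $l\in\{2,3\}$. Shrink the nodes by the factor
$\epsilon$ and centre them at $o$. Replace each node by a point of $\mathcal P$ from the
child that contains it. Interpolate a function $g$ at these points, apply
$(-\Delta_\xi)^l$ to the interpolant at $o$, and average over all choices of the points.
This defines a vector $v\in\mathbb R^n$ supported in $B$, with
\begin{equation}\label{vn}
|v|_1\le C_\epsilon,\qquad |v|^2\le|v|_1|v|_\infty\le C_\epsilon/(nH^4).
\end{equation}
The interpolation weights are $O(\epsilon^{-2l})$. Taylor's formula therefore gives, for
smooth $g$,
\begin{equation}\label{tay}
\sum_iv_i\,g(\iota_B^{-1}p_i)=(-\Delta_\xi)^lg(o)
+\sum_{|\mathbf j|=7}\int\pd^{\mathbf j}g\,\dd\pi_{\mathbf j},
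\end{equation}
where the signed measures $\pi_{\mathbf j}$ have total variation $O(\epsilon)$ and are
supported within distance $\epsilon$ of $o$.

Let $V$ have as columns these vectors, one for each full cell, with $s_0=1/8$ and $l=2$.
For each of the six pairs $(l,s)\in\{2,3\}\times\{1/2,5/8,3/4\}$, define $V_{l,s}$ in the
same way with $s_0=1/8+s$. Put
\[
M^{l,s}(\psi)=H^{-2a}V^\TT\Sigma_\psi V_{l,s}.
\]
In the charts, the two families live in $U=[0,\frac14]\times[-\frac12,\frac12]^2$ and
$U'=[\frac12,\frac{15}{16}]\times[-\frac12,\frac12]^2$. For all $B,B'$, the times $t$ in
$\iota_BU$ and $t'$ in $\iota_{B'}U'$ satisfy $T:=|t-t'|/H^2\ge1/16$. In particular,
$M^{l,s}$ does not involve $\tau$.

\medskip\noindent\textbf{Step 3: an upper bound.}
Let a bar denote multiplication by $H^2$. By \eqref{cov},
\[
M^{l,s}_{BB'}=\exp\{\beta_H-\bk\cdot(x_B+x_{B'})/2\}\,\Phi^{l,s}_{BB'},
\]
where $\Phi^{l,s}_{BB'}$ is obtained by applying the two functionals \eqref{tay} to
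\begin{equation}\label{ker}
\ee^{-H\bk\cdot(\xi+\xi')/2}\,H^2\sum_k
\frac{(\bar\ell_k+\bar\mu)^{-\alpha}}{2\bar\lambda_k}
\bigl(\ee^{-\bar\lambda_kT}-\ee^{-\bar\lambda_k(t+t')/H^2}\bigr)\phi_k(x)\phi_k(x').
\end{equation}
We regard this kernel as a function of
$\vartheta=(\alpha,\theta_2,\bar\mu,\bar\Gamma,H\bk)$.

Differentiate \eqref{ker} at least four times in each of the two chart variables, and at
most once in $\vartheta$. We have
$\bar\ell_k+\bar\mu\asymp\bar\lambda_k\asymp\bar\ell_k\ge H^2$. Up to factors that the
exponentials absorb, each chart derivative gives a factor $\bar\ell_k^{1/2}$, and the
derivative in $\vartheta$ costs at most $\bar\ell_k^{-1}$. The result is thus a finite sum
of bounded functions of $(\xi,\xi')$ times series
\begin{equation}\label{ser}
\sum_kc_k(t,t')\phi_k^{(1)}(x)\phi_k^{(2)}(x'),\qquad
|c_k|\lesssim H^2\bar\ell_k^{\,2-\alpha}\ee^{-c\bar\ell_kT}.
\end{equation}
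Here $(\phi_k^{(1)})$ and $(\phi_k^{(2)})$ are orthonormal systems, obtained from
$(\phi_k)$ by replacing some sines by cosines.

By \eqref{tay} and Sobolev's embedding on $U\times U'$, the quantities
$|\Phi^{l,s}_{BB'}|$ and $|\pd_\vartheta\Phi^{l,s}_{BB'}|$ are bounded by finitely many
$L^2(U\times U')$-norms of such series. Sum the squares over $B,B'$, return to the
variables $(t,x,t',x')$, and use Parseval's identity in $x$ and $x'$. This gives
\begin{align*}
\|\Phi^{l,s}\|_2^2+\|\pd_\vartheta\Phi^{l,s}\|_2^2
&\lesssim H^{-8}\iint_{T\ge1/16}\sum_kH^4\bar\ell_k^{\,4-2\alpha}
\ee^{-2c\bar\ell_kT}\dd t\,\dd t'\\
&\lesssim H^{-2}\sum_k\bar\ell_k^{\,3-2\alpha}\ee^{-c\bar\ell_k/8}\lesssim H^{-4},
\end{align*}
because $\max_\Psi\alpha<2$. Put $\mathfrak d=(1+\ee^{\beta_H})d_H$. Use the mean value
theorem if $d_H<1$ and the triangle inequality if $d_H=1$. In either case,
\begin{equation}\label{up}
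\|M^{l,s}(\psi)-M^{l,s}(\psi^*)\|_2\lesssim H^{-2}\mathfrak d .
\end{equation}

\medskip\noindent\textbf{Step 4: a lower bound on the diagonal.}
Let $B=B'$. By \eqref{ser}, $\Phi_{BB}^{l,s}$ and $\pd_\vartheta\Phi_{BB}^{l,s}$ are
bounded, and the remainders in \eqref{tay} contribute $O(\epsilon)$ to them. Consider
$\Phi_{BB}^{l,s}$ and its derivatives in $(\alpha,\theta_2,\bar\mu,\bar\Gamma)$. The term
of \eqref{ker} with $t+t'\ge c_0$ contributes $o(1)$. So do the terms in which a chart
derivative falls on $\ee^{-H\bk\cdot(\xi+\xi')/2}$, since they gain a factor
$\ell_k^{-1/2}$ in \eqref{ser}.

For the remaining terms, note that
$\phi_k(x)^2=(1-\cos2\pi k_1y)(1-\cos2\pi k_2z)$. Since $x_B$ stays away from $\pd D$,
summation by parts shows that the cosine terms contribute $o(1)$. What is left is a Riemann
sum, in which the $\bar\ell_k$ have density $H^{-2}/(4\pi)$. Hence, uniformly in $B$ and
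$\psi$, $\Phi^{l,s}_{BB}$ is within $O(\epsilon)+o(1)$ of
\[
\Phi_0^{l,s}(\alpha,\theta_2)=\frac1{8\pi\theta_2}\int_0^\infty r^{q-1}\ee^{-\theta_2sr}\dd r
=\frac{\boldsymbol\Gamma(q)}{8\pi\theta_2(\theta_2s)^q},\qquad q=2+l-\alpha,
\]
where $\boldsymbol\Gamma$ is Euler's function. With the same error, $\Phi^{l,s}_{BB}$ and
its derivatives in $\alpha,\theta_2,\bar\mu,\bar\Gamma$ equal $\Phi_0^{l,s}$ times
\begin{equation}\label{five}
1,\qquad\log(\theta_2s)-\frac{\boldsymbol\Gamma'(q)}{\boldsymbol\Gamma(q)},\qquad
-\frac{q+1}{\theta_2},\qquad-\frac{\alpha\theta_2s}{q-1},\qquad-\frac{q\theta_2s}{q-1}.
\end{equation}

These five functions of $(l,s)$ are linearly independent. Indeed, $1,\log s,s$ are
independent on three points, and the two values of $q$ then separate the first function
from the third and the fourth from the fifth. Moreover, the map
$(\mathsf b,\alpha,\theta_2)\mapsto\ee^{\mathsf b}\Phi_0(\alpha,\theta_2)\in\mathbb R^6$ is
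injective: the dependence on $s$ determines $\alpha$, and then the dependence on $l$
determines $\theta_2$.

Put $\mathsf b=\beta_H-\bk\cdot x_B$, with true value $\mathsf b^*$, and
$\Delta_B=(\mathsf b-\mathsf b^*,\alpha-a,\theta_2-\theta_2^*)$. Let
$M_{BB}=\ee^{\mathsf b}\Phi_{BB}\in\mathbb R^6$ collect the six diagonal entries. We claim
that
\begin{equation}\label{cell}
|M_{BB}(\psi)-M_{BB}(\psi^*)|\ge
c(1+\ee^{\beta_H})\bigl\{1\wedge(|\Delta_B|+H^2|\delta'|)\bigr\}-CH|\bk-\bk^*| .
\end{equation}
Suppose first that $|\Delta_B|\le c_2$, where $c_2$ is a small constant. Along the segment
joining the two values of $(\mathsf b,\vartheta)$, the Jacobian in
$(\mathsf b,\alpha,\theta_2,\bar\mu,\bar\Gamma)$ is within $O(c_2+\epsilon)+o(1)$ of the
injective matrix given by \eqref{five} at $\psi^*$. The derivative in $H\bk$ is bounded.
This proves \eqref{cell} in the first case. If $|\Delta_B|>c_2$, then injectivity and
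compactness, including the limits $\mathsf b\to\pm\infty$, give
\[
|\ee^{\mathsf b}\Phi_0(\alpha,\theta_2)-\ee^{\mathsf b^*}\Phi_0(a,\theta_2^*)|
\ge c(1+\ee^{\mathsf b}).
\]
The approximation error is $(O(\epsilon)+o(1))(1+\ee^{\mathsf b})$. So \eqref{cell} holds
for small $\epsilon$, which we now fix.

The difference $\mathsf b-\mathsf b^*$ is an affine function of $x_B$. For small $c_3$,
the set where its modulus is below $c_3(|\beta_H-\beta^*|+|\bk-\bk^*|)$ meets $D$ in a
subset of a strip of width $O(c_3)$. Such a strip contains the centres of at most
$O((c_3+H)H^{-4})$ cells. By Step 1, we have $|\Delta_B|\gtrsim|\delta_H|$ for at least
half of the full cells. Since $|\bk-\bk^*|\lesssim d_H$, the last term of \eqref{cell} is
negligible. Hence for one of the six pairs, the matrix
$M=M^{l,s}(\psi)-M^{l,s}(\psi^*)$ satisfies
\begin{equation}\label{low}
\|M\|_1\ge\sum_B|M_{BB}|\gtrsim H^{-4}\mathfrak d .
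\end{equation}

\medskip\noindent\textbf{Step 5: removal of the low modes.}
For every $j$ we have $\|M\|_1\le\sqrt{3j}\,\|M\|_2+H^{-4}s_{3j}(M)$. Take
$j=\lceil cH^{-4}\rceil$ with $c$ small. Then \eqref{up} and \eqref{low} give
$s_{3j}(M)\gtrsim\mathfrak d\ge d_H$. The columns of $V$ have disjoint supports. By Lemma
\ref{rank}, \eqref{vn} and \eqref{hh},
\[
s_j(\Sigma_*^{1/2}V)^2=s_j(V^\TT\Sigma_*V)
\lesssim H^{-4}j^{-1-a/2}+\frac{\tau_*^2}{nH^4}\lesssim H^{2a},
\]
and the same holds for $V_{l,s}$. The proposition now follows from
\[
s_{3j}(M)\le H^{-2a}\,s_j(\Sigma_*^{1/2}V)\,s_j\bigl((\Sigma_\psi-\Sigma_*)^\circ\bigr)\,
s_j(\Sigma_*^{1/2}V_{l,s}).\qedhere
\]
\end{proof}

Suppose that $\delta_h=0$. Then $\delta_H=0$ for all $H$, and Proposition \ref{key} gives
$s_j((\Sigma_\psi-\Sigma_*)^\circ)\gtrsim j^{-1/2}|\delta'|$ for $C\le j\le cn_*$.
Therefore
\begin{equation}\label{slow}
\|\Sigma_\psi-\Sigma_*\|_*\gtrsim\sqrt{\log n}\,|\delta'|\qquad\text{if }\delta_h=0 .
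\end{equation}
Varying $\mu$ alone and using \eqref{mu} and \eqref{env}, we obtain $J_n\gtrsim\log n$.

\subsection{Local estimates}
Let $\mathcal U_n=\{\psi\in\Psi:|\alpha-a|\le1/\log n\}$ and $u=R_n(\psi-\psi^*)$.

\begin{prop}\label{loc}
Uniformly on $\mathcal U_n$, we have $\Sigma_\psi\asymp\Sigma_*$ and
\begin{gather}
\|\pd_{u_i}\Sigma_\psi\|_*\lesssim1,\qquad
\|(\pd_{u_i}\Sigma_\psi)^\circ\|_{\rm op}\to0,\qquad
\|\pd_{u_i}\pd_{u_j}\Sigma_\psi\|_*\to0,\label{der}\\
\|\Sigma_\psi-\Sigma_*\|_*\asymp|u|.\label{two}
\end{gather}
\end{prop}
\begin{proof}
We differentiate in the coordinates $(\delta_h,\mu,\Gamma,\tau^2)$, in which
\[
\log f_\psi=\beta_h+2a\log h-\alpha\log(h^2(\ell+\mu))-\log(\omega^2+\lambda_k^2).
\]
Let $A$ be a large constant. On $\{\ell>n^A\}$, the function $f_\psi$ and its first two
derivatives are $O(F_{a/2})$. So these frequencies contribute $O(n^{1-Aa/2})$ in operator
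norm to $\Sigma_\psi$ and its derivatives. By \eqref{poly}, this contribution lies between
$\pm n^{-2}\Sigma_*$ and can be ignored. On $\{\ell\le n^A\}$ we have $f_\psi\asymp f$,
which proves $\Sigma_\psi\asymp\Sigma_*$.

Attach a pair $(G_i,L_i)$ to each coordinate: $(\Lambda^{\epsilon_1},\log n)$ to the five
coordinates of $\delta_h$, $(1/\ell,1)$ to $\mu$, and $(1/\rho,1)$ to $\Gamma$ in the
$Q_2$-model. On $\{\ell\le n^A\}$, direct differentiation gives
\[
|\pd_if_\psi|\lesssim f\cdot(G_i\wedge L_i),\qquad|\pd_i\pd_jf_\psi|\lesssim fG_iL_j .
\]
Derivatives in $\bk$ only replace $D_{\bk}$ in \eqref{spec} by other smooth multipliers.
By the Cauchy--Schwarz inequality and Lemma \ref{mult}, up to the ignored part,
\[
\pm\pd_i\Sigma_\psi\lesssim S[fG_i],\qquad \pm\pd_i\Sigma_\psi\lesssim L_i\Sigma_*,\qquad
\pm\pd_i\pd_j\Sigma_\psi\lesssim L_jS[fG_i].
\]
By \eqref{env}, $\|S[fG_i]\|_*$ is at most of the order of the factor that multiplies the
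$i$-th coordinate in $R_n$, and $L_i$ is of smaller order than that factor. If $\tau$ is
unknown, then $\pd_{\tau^2}\Sigma_\psi=I\lesssim\Sigma_*$, and the second derivatives
involving $\tau^2$ vanish. This proves \eqref{der} and the upper bound in \eqref{two}.

For the lower bound, put $\mathcal D=\|\Sigma_\psi-\Sigma_*\|_*$. We reset the coordinates
to their true values in turn. Since $\delta_h$ is bounded on $\mathcal U_n$, Proposition
\ref{key} with $H=h$ gives $\sqrt{n_*}|\delta_h|\lesssim\mathcal D$. By \eqref{der},
setting $\delta_h=0$ changes $\Sigma_\psi$ by $O(\mathcal D)$ in $\|\cdot\|_*$. Then
\eqref{slow} gives $\sqrt{\log n}\,|\delta'|\lesssim\mathcal D$. In the $Q_2$-model,
setting $\Gamma=\Gamma^*$ therefore costs another $O(\mathcal D)$. By \eqref{mu}, we arrive
at
\[
\|(\tau^2-\tau_*^2)I-(\mu-\mu^*)P\|_*\lesssim\mathcal D\qquad
\text{with }P\asymp S[f/\ell]\le S[F_1].
\]
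If $\tau$ is unknown, Lemma \ref{rank} with $V=I$ gives a subspace of dimension at least
$n/3$ on which $P\lesssim n^{-1/2}I$ and $\Sigma_*\lesssim I$. Restricting to it shows that
$\sqrt n|\tau^2-\tau_*^2|\lesssim\mathcal D+|\mu-\mu^*|\lesssim\mathcal D$. In all cases,
the triangle inequality now gives $\sqrt{J_n}|\mu-\mu^*|\lesssim\mathcal D$.
\end{proof}

\subsection{Proof of Theorem \ref{thB}}
The bounds on $J_n$ were shown above. Letting $u\to0$ in \eqref{two} gives
$\mathcal I_n\asymp I$. In Steps 1 and 2 we assume $X_0=0$.

\medskip\noindent\textbf{Step 1: expansion for fixed $u$.}
Let $\widetilde Z=\Sigma_*^{-1/2}Z\sim N(0,I)$, $E=(\Sigma_\psi-\Sigma_*)^\circ$ and
$E_i=\pd_{u_i}E|_{u=0}$. Then
\[
\log\mathcal Z_n(u)=\tfrac12\widetilde Z^\TT\{I-(I+E)^{-1}\}\widetilde Z
-\tfrac12\log\det(I+E).
\]
For bounded $u$, \eqref{der} gives $\|E\|_2\lesssim1$, $\|E\|_{\rm op}\to0$ and
$\|E-\sum u_iE_i\|_2\to0$. The mean of $\log\mathcal Z_n(u)$ is therefore
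$-\frac14\|E\|_2^2+o(1)=-\frac12u^\TT\mathcal I_nu+o(1)$. Its centred part differs by
$o(1)$ in $L^2$ from $u^\TT\mathcal S_n$, where
$\mathcal S_{n,i}=\frac12(\widetilde Z^\TT E_i\widetilde Z-\tr E_i)$. The vector
$\mathcal S_n$ has covariance $\mathcal I_n$. Each linear combination of its entries is a
sum of independent centred $\chi_1^2$ variables with uniformly small weights. Lyapunov's
theorem now gives \eqref{lan} for fixed $u$.

\medskip\noindent\textbf{Step 2: localization of the maximizer.}
If $\varkappa_j$ are the eigenvalues of $E$, then
\[
\EE\mathcal Z_n(u)^{1/2}=\prod_j\Bigl(\frac{2\sqrt{1+\varkappa_j}}{2+\varkappa_j}\Bigr)^{1/2}
\le\exp\Bigl(-c\sum_j1\wedge\varkappa_j^2\Bigr).
\]
On $\mathcal U_n$ the $\varkappa_j$ are bounded, so the sum is at least $c|u|^2$ by
\eqref{two}. Outside $\mathcal U_n$ it is at least $cn_*/(\log n)^2$ by Proposition
\ref{key}, and there $n^{1/5}\le|u|\le n$. Hence, on all of $\Psi$,
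\[
\EE\mathcal Z_n(u)^{1/2}\le C\ee^{-c|u|^{1/3}}.
\]
Put $Y=\mathcal Z_n^{1/16}$. A change of measure gives
$\EE|\nabla Y|^{16}=16^{-16}\EE_\psi|\nabla\log\mathcal Z_n|^{16}$. Under $\PP_\psi$, the
score is a centred Gaussian quadratic form, whose moments are controlled by its variance.
This variance is $O(1)$ on $\mathcal U_n$ by Proposition \ref{loc}, and at most $n^C$
elsewhere by \eqref{poly}. Thus $\EE|\nabla Y(u)|^{16}\le C(1+|u|)^C$.

All these bounds also hold on a slightly larger rectangle than $\Psi$. Since
$R_n^{-1}\to0$, they hold on every unit lattice cube $\mathcal Q$ that meets
$R_n(\Psi-\psi^*)$. The dimension is at most $8$. Morrey's inequality on subcubes of side
$r\le1$ gives
\[
\sup_{\mathcal Q}Y\le r^{-8}\int_{\mathcal Q}Y+Cr^{1/2}\|\nabla Y\|_{L^{16}(\mathcal Q)} .
\]
Let $R$ be the Euclidean distance of $\mathcal Q$ from $0$, and take $r=\exp(-c'R^{1/3})$
with $c'$ small. Then $\EE\sup_{\mathcal Q}Y\le C\exp(-c''R^{1/3})$, which is summable over
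the cubes. Since $\widehat u=R_n(\widehat\psi-\psi^*)$ satisfies
$Y(\widehat u)\ge Y(0)=1$, it follows that $\widehat u=O_\PP(1)$.

Morrey's inequality also shows that $Y$ is stochastically equicontinuous on bounded sets.
So \eqref{lan} holds uniformly on them. Together with $\mathcal I_n\asymp I$, this gives
\begin{equation}\label{lin}
\widehat u=\mathcal I_n^{-1}\mathcal S_n+o_\PP(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the initial value.}
Let $X_0=\sum c_ke_k$ with $\sum c_k^2<\infty$, and let all $t_i\ge b$. Then
$\EE Z=D_{\bk^*}(g(p_i))_i$ with $g=\chi_1(t)\sum c_k\ee^{-\lambda_k^*t}\phi_k$. Here
$\chi_1$ is smooth, vanishes on $[0,b/2]$ and equals $1$ on $[b,\infty)$. As
$\|g\|_{\mathcal H}<\infty$, \eqref{dual} shows that $\widetilde Z$ is shifted by a vector
of bounded length. The law of $Z$ is therefore contiguous to its law for $X_0=0$, and the
remainders in \eqref{lan} and \eqref{lin} remain $o_\PP(1)$. Since
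$\|E_i\|_{\rm op}\to0$, the shift changes $\mathcal S_n$ by $o_\PP(1)$. \qed

\subsection{Proofs of Theorems \ref{thA} and \ref{thC}}
We have $(\theta_1,\eta_1)=\theta_2\bk$ and $\theta_0=\theta_2(|\bk|^2/4-\Gamma)$. Also,
$\log\sigma^2$ equals $\beta+\alpha\log\theta_2$ in the $Q_1$-model and $\beta$ in the
$Q_2$-model, and
\[
\beta-\beta^*=n_*^{-1/2}\bigl(u_2+\tfrac12u_1\log n_*\bigr).
\]
Together with $\widehat u=O_\PP(1)$, this proves the expansion in Theorem \ref{thC}(ii).

Let $(g,\mathsf r_n)$ be any of the parameters in the two theorems, with its asserted rate.
By these formulas and $\log n\lesssim J_n\lesssim n_*$, there are vectors $\mathbf g_n$
with $|\mathbf g_n|\asymp1$ such that
\[
\mathsf r_n\nabla_u\,g(\psi^*+R_n^{-1}u)=\mathbf g_n+o(1)
\]
uniformly for bounded $u$. By \eqref{der}, the Fisher information in the coordinates $u$ is
$\mathcal I_n+o(1)$, again uniformly for bounded $u$. Hence
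$\mathsf r_n^2v_n(g;\psi)^2=\mathbf g_n^\TT\mathcal I_n^{-1}\mathbf g_n+o(1)\asymp1$ there.
Now (E1) and (E2) follow from Theorem \ref{thB}.

For (E3) we use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} in the
following form. Suppose that \eqref{lan} holds, $\mathcal I_n\to\mathcal I>0$ and
$\mathbf g_n\to\mathbf g$. Then for all estimators $T_n$ and all $c>0$,
\[
\sup_{\mathcal F\text{ finite}}\liminf_n\max_{u\in\mathcal F}
\PP_\psi\bigl(\mathsf r_n|T_n-g(\psi)|>c\bigr)
\ge\PP\bigl(|N(0,\mathbf g^\TT\mathcal I^{-1}\mathbf g)|>c\bigr),
\]
where $\psi=\psi^*+R_n^{-1}u$. If the inequality in (E3) failed, it would fail by a fixed
margin along some sequence $(n_j,R_j)$ with $n_j,R_j\to\infty$. Along a further
subsequence $\mathcal I_n$ and $\mathbf g_n$ converge, which contradicts the theorem.
Finally, by \eqref{lan}, \eqref{lin} and Le Cam's third lemma,
$(\widehat g-g(\psi_n))/v_n\dto N(0,1)$ under every sequence $\psi_n\in B_n(R)$. This gives
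the equality in (E3). \qed

\subsection{Proofs of Theorem \ref{thD} and Remark \ref{rmC}(iii)}\label{pfD}
\textit{Proof of Theorem \ref{thD}(i).}
The part of $S[f]^\circ$ that comes from one mode $k$ has bounded norm and rank at most
$N$. Taking its trace gives $\int K(\omega,k)\dd\omega\lesssim N$. By \eqref{HS} and
\eqref{env}, $J_n\lesssim N\sum_k\ell_k^{-2}\lesssim N$. \qed

\medskip\noindent\textit{Proof of Theorem \ref{thD}(ii).}
Let $\Omega=h^{-2-a}=n_*^{(2+a)/4}$ and $\mathcal W=[b,1]\times[b,1-b]^2$. Since
$\PP(r_i<r)\lesssim nr^4$ and $2a<4$, we have $\EE r_i^{-2a}\lesssim n^{a/2}$. By Lemma
\ref{lev}(i) and \eqref{hh}, there is $A_n=O_\PP(1)$ such that, for all $v\in\mathbb R^n$,
\begin{equation}\label{sup}
v^\TT\Sigma_*^{-1}v\le C|v|_\infty^2\Bigl(\sum_ir_i^{-2a}\wedge\frac n{\tau_*^2}\Bigr)
\le A_n^2\Omega^2|v|_\infty^2 .
\end{equation}
Thus $K\lesssim1\wedge A_n^2\Omega^2f$. Now \eqref{HS} and \eqref{mode} give
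$J_n=O_\PP(\Omega)$.

For the lower bound, fix $\zeta=(\omega,(1,1))$ with $\omega\in[\Omega,2\Omega]$, and write
$\varphi=\varphi_\zeta$. Let $\Sigma_{[i]}$ and $\varphi_{[i]}$ be the restrictions of
$S[f]+\tau_*^2I$ and $\varphi$ to the first $i$ points. Put
$Q_i=\varphi_{[i]}^\TT\Sigma_{[i]}^{-1}\varphi_{[i]}$, so that
$K(\zeta)\asymp Q_n/\Omega^2$. Define the kriging predictor $g_i$ by $\check g_i=f\hat v$,
where $v=\Sigma_{[i]}^{-1}\varphi_{[i]}$. Then, by block inversion for the second formula,
\begin{equation}\label{inc}
\|\pd_tg_i\|_{L^2}^2\le\|g_i\|_{\mathcal H}^2\le Q_i,\qquad
Q_i-Q_{i-1}=(\varphi-g_{i-1})(p_i)^2\,(\Sigma_{[i]}^{-1})_{ii}.
\end{equation}
We bound the two factors in the increment for $n/2<i\le n$.

Suppose that $Q_{i-1}\le c_4\Omega^2$. The time shift by $\pi/\omega$ changes the sign of
$\varphi$, but moves $g_{i-1}$ by at most $\pi\sqrt{c_4}$ in $L^2$. There is $c_5>0$ such
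that $|\varphi|\ge c_5$ on at least half of $\mathcal W$. For small $c_4$, it follows that
$|\varphi-g_{i-1}|\ge c_5/2$ on at least one sixth of $\mathcal W$. Call $i$
\emph{successful} if $Q_{i-1}>c_4\Omega^2$ or $|(\varphi-g_{i-1})(p_i)|\ge c_5/2$. Given
the earlier points, this has probability at least $1/6$. So with probability tending to
one, uniformly in $\omega$, at least $n/13$ indices in $(n/2,n]$ are successful.

Let $\epsilon>0$. By Lemma \ref{rank} and \eqref{hh}, $\Sigma_{[i]}$ has at most
$\epsilon i$ eigenvalues above $C_\epsilon n/\Omega^2$. The corresponding projection has at
most $2\epsilon i$ diagonal entries above $1/2$. By exchangeability,
$(\Sigma_{[i]}^{-1})_{ii}\ge\Omega^2/(2C_\epsilon n)$ with probability at least
$1-2\epsilon$. By Markov's inequality, with probability $1-O(\epsilon)$ this fails for at
most $n/26$ indices. Now \eqref{inc} gives $K(\zeta)\ge c_\epsilon$ with probability
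$1-O(\epsilon)$.

By Fubini's theorem and Markov's inequality, with probability $1-O(\epsilon)$ we have
$|\mathbf y_\zeta|^2\ge c_\epsilon$ for at least half of the $\omega\in[\Omega,2\Omega]$.
On this interval, $\omega\mapsto\mathbf y_\zeta$ is bounded, and by \eqref{sup} it is
Lipschitz with constant $O(A_n)$. Therefore, with probability $1-O(\epsilon)$,
\[
J_n\gtrsim\iint_{[\Omega,2\Omega]^2}(\mathbf y_\zeta^\TT\mathbf y_{\zeta'})^2
\dd\omega\,\dd\omega'\ge c_\epsilon'\Omega ,
\]
where $\zeta'=(\omega',(1,1))$. \qed

\medskip\noindent\textit{Proof of Remark \ref{rmC}(iii).}
Let $t_i=i/n$. For independent uniform sites, the average in [A2](a) with $\gamma=1$ has
bounded expectation, so suitable sites exist. The mode $(1,1)$ is an Ornstein--Uhlenbeck
process sampled with step $1/n$, and by itself it gives $\Sigma_*\gtrsim n^{-1}I$. The
proofs of \eqref{HS} and Lemma \ref{lev}(ii) apply to every $a>0$, with a larger exponent
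in Lemma \ref{mult}. Thus $K\lesssim1\wedge n^2f$. Since
$|\pd_{\theta_2}\log f_\psi|\lesssim\ell^2/\rho^2$, the information for $\theta_2$ is at
most a constant times
\[
\int\frac{\ell^4}{\rho^4}(1\wedge n^2f)\dd\nu
\lesssim\sum_k\ell_k\bigl(1\wedge n^2\ell_k^{-2-a}\bigr)\lesssim n^{4/(2+a)} .
\]
This is $o(n)$ when $a>2$. \qed

\begin{thebibliography}{99}
\bibitem{ATW} R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear
SPDEs from multiple measurements. arXiv:2211.02496.
\bibitem{Av} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random
Fourier features for kernel ridge regression: approximation bounds and statistical
guarantees. \emph{Proceedings of ICML}, 2017.
\bibitem{BT} M. Bibinger and M. Trabs. Volatility estimation for stochastic PDEs using
high-frequency observations. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem{Bo} P. Bossert. Parameter estimation for second-order SPDEs in multiple space
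dimensions. arXiv:2310.17828.
\bibitem{BF} A. Brouste and M. Fukasawa. Local asymptotic normality property for fractional
Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46, 2018.
\bibitem{Ca} S. Castruccio. Efficient estimation for Gaussian fields under infill
asymptotics: a unified theory. arXiv:2612.19977.
\bibitem{Ch} C. Chong. High-frequency analysis of parabolic stochastic PDEs.
\emph{Ann. Statist.} 48, 2020.
\bibitem{GH} A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete
noisy data. \emph{Ann. Statist.} 35, 2007.
\bibitem{HT} F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete
observations in time and space. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{HR} M. Huebner and B. L. Rozovskii. On asymptotic properties of maximum likelihood
estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields} 103, 1995.
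\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation:
Asymptotic Theory}. Springer, 1981.
\bibitem{LSW} W.-L. Loh, S. Sun and J. Wen. On fixed-domain asymptotics, parameter
estimation and isotropic Gaussian random fields with Mat\'ern covariance functions.
\emph{Ann. Statist.} 49, 2021.
\bibitem{PR} G. Pasemann and M. Rei\ss. Nonparametric diffusivity estimation for the
stochastic heat equation from noisy observations. arXiv:2410.00677.
\bibitem{SW} A. B. Simas and J. Wallin. Local asymptotic normality for spectral-tail
likelihoods under fixed-domain sampling. arXiv:2610.09105.
\bibitem{StW} E. M. Stein and G. Weiss. Interpolation of operators with change of measures.
\emph{Trans. Amer. Math. Soc.} 87, 1958.
\bibitem{TKU1} Y. Tonaki, Y. Kaino and M. Uchida. Parameter estimation for linear parabolic
SPDEs in two space dimensions based on high frequency data. arXiv:2201.09036.
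\bibitem{TKU2} Y. Tonaki, Y. Kaino and M. Uchida. Parametric estimation for linear
parabolic SPDEs in two space dimensions based on temporal and spatial increments.
arXiv:2304.09441.
\bibitem{TKU3} Y. Tonaki, Y. Kaino and M. Uchida. Estimation for linear parabolic SPDEs in
two space dimensions with unknown damping parameters. arXiv:2504.09872.
\bibitem{TKU4} Y. Tonaki, Y. Kaino and M. Uchida. Small noise asymptotics for linear
parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical
Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
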